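# Minimax-Optimal Resilient Distributed Algorithms for Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coordinator allocates shared resources by sending prices to agents, while an adversary rewrites the messages on a fraction $\alpha<1/2$ of the uplinks. Uribe, Wai and Alizadeh showed that a primal-dual method with robust averaging approaches a neighborhood of the saddle point of a robust model. We determine how small this neighborhood can be made. We give an algorithm whose iterates converge to a point under every attack, at an accelerated linear rate, and we bound the error of the limit independently of the dimension. Over an explicit parameter range, the bound is matched by a lower bound for all protocols. The match is exact, constant included, for affine constraints, and within a factor $1+O(\alpha)$ for the allocation error under nonlinear constraints. A variant has an error governed by the spread of the optimal allocations instead of the size of the feasible sets.

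## 1 Introduction

We study $N$ agents who share limited resources and wish to solve
$$
\min_{\theta_i\in\mathcal C_i,\ i\in[N]}\ \frac1N\sum_{i=1}^N U_i(\theta_i)\quad\text{s.t.}\quad g_t\Big(\frac1N\sum_{i=1}^N\theta_i\Big)\le0,\quad t\in[T].\tag{1}
$$
The functions $U_i,g_t:\mathbb R^d\to\mathbb R$ are convex and continuously differentiable. Each $\mathcal C_i$ is convex and compact, contains the origin, and has diameter at most $R$. Agent $i$ knows $U_i$ and $\mathcal C_i$, and a central coordinator knows the constraints. In a primal-dual method [3], the agents report their demands and the coordinator answers with prices. A forged report therefore affects every agent.

Uribe, Wai and Alizadeh [1] formulated a robust version of (1), regularized with a parameter $\upsilon>0$, for the case where a fraction $\alpha$ of the uplinks is Byzantine. Their main theorem bounds the limiting squared distance to its saddle point by $O(\alpha^2R^2d)$ or $O(\alpha R^2)$, depending on the mean estimator used. The hidden factor grows with $T$, $1/\upsilon$ and the curvature of the constraints. The theorem does not show that the iterates converge, its step size trades speed against accuracy, and it has no accompanying lower bound. This paper addresses all three points.

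The closest later work is the journal version [2]. It adds dynamic attacks and retains a squared error of order $\alpha^2d$ for the static attacks studied here. Decentralized and online variants appear in [4, 5]. In Byzantine learning, where all agents share one variable, order-optimal errors and accelerated methods are known [6, 7, 8]. Those results concern the shared variable and assume bounded gradient dissimilarity. We know of no earlier matching lower bound for the model of [1].

We use several existing ideas. The underlying recursion is due to Chambolle and Pock [9], Condat [10] and Vũ [11], and our Lyapunov function is the metric of He and Yuan [12]. Messages have been tested for consistency with a convex cost in order to detect attacks on ADMM [13, 14], and Lipschitz filters are used in learning [15]. Our test also resembles the enforcement of passivity in control [16]. Its role here is to force convergence even when an attack is never detected. Our second pricing rule is a dual form of the norm penalty in RSA [17]. The lower bound uses the standard device of two indistinguishable instances, as in [6].

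Our contributions are the following. Let $K$ be the condition number defined in (6).

1. We prove a sharp perturbation inequality for the price map [cf. Section 3] and design two pricing rules around it [cf. Section 4].
2. We show that a test on consecutive messages makes the iterates converge under every attack, at an accelerated rate. The mean squared allocation error of the limit is at most $K\alpha^2R^2/4$ [cf. Section 4.1].
3. We show that no protocol can improve the constant $1/4$ [cf. Section 4.2].

**Notations.** We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, $\mathcal P_{\mathcal C}$ for the projection onto $\mathcal C$, and $[x]_1$ for the first coordinate of $x$. Bold letters denote vectors with one block per agent.

### 1.1 Motivating Examples

Link capacities in data networks and feeder limits in vehicle charging give affine constraints, for which we obtain the exact minimax radius. Convexified power flow constraints are nonlinear, and for these we replace the curvature term of [1] by its square root. A population of similar appliances may have wide operating ranges but nearly equal optimal consumption. Our second pricing rule is intended for this case. See [1, 2] for more on these applications.

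## 2 Primal-dual Algorithm for Resource Allocation

We first describe the recursion in the absence of attacks. The regularized best response of agent $i$ to a price $p\in\mathbb R^d$ is
$$
\mathrm{br}_i(p):=\arg\min_{\theta\in\mathcal C_i}\ U_i(\theta)+\tfrac\upsilon2\|\theta\|^2+\langle p,\theta\rangle .
$$
By strong convexity,
$$
\upsilon\|\mathrm{br}_i(p)-\mathrm{br}_i(p')\|^2\le-\langle p-p',\mathrm{br}_i(p)-\mathrm{br}_i(p')\rangle.\tag{2}
$$
The agents need not compute best responses. On receiving $p_i^{(k)}$, agent $i$ takes one projected gradient step:
$$
\theta_i^{(k+1)}=\mathcal P_{\mathcal C_i}\Big(\frac{\theta_i^{(k)}-\gamma\big(\nabla U_i(\theta_i^{(k)})+p_i^{(k)}\big)}{1+\gamma\upsilon}\Big).\tag{3}
$$
For a constant price $p$, the only fixed point of (3) is $\mathrm{br}_i(p)$.

The coordinator assigns a price $\pi(y)=\nabla\Psi(y)$ to an average demand $y$, where $\Psi$ is the convex penalty defined in (8) below. Given the averages $\bar\theta^{(k)}$ of the reports, it finds $y^{(k+1)}$ such that
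$$
p^{(k+1)}:=\pi(y^{(k+1)})=p^{(k)}+\eta\big(2\bar\theta^{(k+1)}-\bar\theta^{(k)}-y^{(k+1)}\big),\tag{4}
$$
and broadcasts this price. This is a proximal step on $\Psi$ and requires no extra communication. Together, (3) and (4) form the method of [9, 10, 11].

## 3 Problem Formulation

**Attack Model.** We use the model of [1]. An unknown, fixed set $\mathcal A\subset[N]$ of uplinks is compromised, and $\mathcal H=[N]\setminus\mathcal A$. The coordinator receives $r_i^{(k)}=\theta_i^{(k)}$ for $i\in\mathcal H$. For $i\in\mathcal A$, an adversary with full knowledge of the system chooses $r_i^{(k)}$. Downlinks are reliable. Put
$$
\alpha=|\mathcal A|/N<1/2,\qquad h=1-\alpha,\qquad n=|\mathcal H|=hN .
$$
We take $\alpha$ to be known, since $|\mathcal A|$ enters both the model and the dual update of [1].

**Robust Optimization Model.** The first assumption is that of [1].

**H1.** Each $\nabla g_t$ is $L$-Lipschitz and has norm at most $B$ on $\mathbb R^d$, where $B>0$.

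Capacity is reserved for the compromised agents by setting $\bar g_t=g_t+\alpha(RB+\frac12LR^2)$. The target is the unique saddle point $(\boldsymbol\theta^\star,\lambda^\star)$ of
$$
\max_{\lambda\in\mathbb R_+^T}\ \min_{\theta_i\in\mathcal C_i,\,i\in\mathcal H}\ \frac1n\sum_{i\in\mathcal H}\Big(U_i(\theta_i)+\frac\upsilon2\|\theta_i\|^2\Big)+\sum_{t=1}^T\lambda_t\,\bar g_t\Big(\frac1N\sum_{i\in\mathcal H}\theta_i\Big)-\frac\upsilon2\|\lambda\|^2.\tag{P'}
$$
We write $\mathbf z^\star=(\theta_i^\star,\lambda^\star)_{i\in\mathcal H}$ and measure errors in the norm
$$
\|\mathbf a\|_{\mathcal H}^2:=\frac1n\sum_{i\in\mathcal H}\|a_i\|^2.\tag{5}
$$
Thus $\|\mathbf z-\mathbf z^\star\|_{\mathcal H}^2=\|\boldsymbol\theta-\boldsymbol\theta^\star\|_{\mathcal H}^2+\|\lambda-\lambda^\star\|^2$ for $\mathbf z=(\theta_i,\lambda)_{i\in\mathcal H}$. This is the norm in which (P') is $\upsilon$-strongly convex and concave. We also read the theorem of [1], whose proof reduces to a single agent, in this norm.

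**H2.** Each $\nabla U_i$ is $\ell$-Lipschitz and $\|\lambda^\star\|_1\le\Lambda$, for known $\ell$ and $\Lambda$.

H2 takes the place of the Lipschitz saddle map and bounded dual iterates assumed in [1]. The choice $\Lambda=\sum_t[\bar g_t(0)+BR]_+/\upsilon$ is always valid. Define
$$
K:=\frac{TB^2}{\upsilon^2}+\frac{L\Lambda}{\upsilon},\qquad K_\star:=\frac{TB^2}{\upsilon^2}+\frac{L\|\lambda^\star\|_1}{\upsilon}\le K.\tag{6}
$$
We recall the earlier guarantee for comparison only.

**Fact 1** [1, Theorem 1 and Lemma 2]. *Suppose the saddle map of (P') is $L_\Phi$-Lipschitz, the dual iterates satisfy $\lambda_t^{(k)}\le\bar\lambda$, and the average over $\mathcal H$ is always estimated within $\epsilon$. With step size $\gamma<\upsilon/(2L_\Phi^2)$, the method of [1] has contraction factor $1-\gamma\upsilon+2\gamma^2L_\Phi^2$, and*
$$
\limsup_{k\to\infty}\|\mathbf z^{(k)}-\mathbf z^\star\|_{\mathcal H}^2\le\frac{4/\upsilon+2\gamma}{\upsilon-2\gamma L_\Phi^2}\,T^2(B^2+\bar\lambda^2L^2)\,\epsilon^2.\tag{7}
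$$

The estimators in [1] give $\epsilon=O(\alpha r\sqrt d)$ or $\epsilon=O(\sigma\sqrt\alpha)$. Here $r$ and $\sigma$ bound the spread of the trustworthy reports at every iteration, and they are of order $R$ in general.

**The price map.** Let $G_t(y)=\bar g_t(hy)$ and $\mathcal D=\{\lambda\in\mathbb R^T_+:\|\lambda\|_1\le\Lambda\}$. As in Nesterov's smoothing [18], set
$$
\Psi(y):=\max_{\lambda\in\mathcal D}\ \langle\lambda,G(y)\rangle-\tfrac\upsilon2\|\lambda\|^2 .\tag{8}
$$
The maximizer is $\lambda(y)=\mathcal P_{\mathcal D}(G(y)/\upsilon)$. The function $\Psi$ is convex and nonnegative, with continuous gradient $\pi(y)=\sum_t\lambda_t(y)\nabla G_t(y)$. Let $y^\star=\frac1n\sum_{i\in\mathcal H}\theta_i^\star$ and $p^\star=\pi(y^\star)$. Since $\lambda^\star\in\mathcal D$, the optimality conditions of (P') give
$$
\lambda^\star=\lambda(y^\star),\qquad\theta_i^\star=\mathrm{br}_i(p^\star),\quad i\in\mathcal H.\tag{9}
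$$

**Lemma 1.** *Assume H1. For $y,y',e\in\mathbb R^d$, write $\Delta y=y-y'$, $\Delta\pi=\pi(y)-\pi(y')$ and $\Delta\lambda=\lambda(y)-\lambda(y')$. Then*
$$
\langle\Delta\pi,e-\Delta y\rangle\le-\upsilon\|\Delta\lambda\|^2+h\sqrt TB\,\|e\|\,\|\Delta\lambda\|+\frac{h^2L}{4}\|\lambda(y')\|_1\|e\|^2.\tag{10}
$$
*In particular,*
$$
\upsilon\|\Delta\lambda\|^2\le\langle\Delta\pi,\Delta y\rangle,\qquad\|\Delta\pi\|^2\le h^2\upsilon K\,\langle\Delta\pi,\Delta y\rangle.\tag{11}
$$

## 4 Robust Distributed Resource Allocation

An attacker can shift the equilibrium, and it can keep the system from settling. We limit the shift by the choice of pricing rule, and we force the system to settle by testing the messages.

A pricing rule specifies which $\mathbf y\in\mathbb R^{Nd}$ are *admissible* for a demand profile $\mathbf w\in\mathbb R^{Nd}$. Agent $i$ is then quoted $p_i=\pi(y_i)$. Each rule comes with a bound $\rho$ on the influence of one link.

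**Rule U (uniform price).** The vector $\mathbf y$ is admissible if $y_i=\frac1n\sum_{j=1}^Nw_j$ for all $i$. We set $\rho=R$. The sum runs over all $N$ links but is divided by $n$. Compromised reports of norm at most $R$ then cause an additive error of at most $\alpha R/h$ in any dimension.

The second rule uses an assumption on the saddle point alone.

**H3.** A number $r_\star\ge\max_{i\in\mathcal H}\|\theta_i^\star-y^\star\|$ is known.

**Rule C (capped transfers).** Each agent is priced against its own copy of the constraints, after a bounded exchange of resources with the others. Set
$$
\rho=\frac{1-\alpha}{1-2\alpha}\,r_\star,\qquad\mathcal S=\Big\{\mathbf s\in\mathbb R^{Nd}:\ \sum_{i=1}^Ns_i=0,\ \ \|s_i\|\le\rho\ \ \forall i\Big\}.\tag{12}
$$
The vector $\mathbf y$ is admissible if $\mathbf s=\mathbf w-\mathbf y$ minimizes $\sum_i\Psi(w_i-s_i)$ over $\mathcal S$. Equivalently,
$$
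\mathbf s\in\mathcal S\quad\text{and}\quad\langle\mathbf p,\mathbf s-\mathbf s'\rangle\ge0\quad\forall\,\mathbf s'\in\mathcal S.\tag{13}
$$
Rule U needs one broadcast per round. Rule C may send different prices to different agents. Equilibria of both rules obey the same bound.

**Proposition 1.** *Assume H1 and H2, and also H3 under Rule C. Let $\mathbf y$ be admissible for $\mathbf x$, where $\|x_j\|\le R$ for all $j$ and $x_i=\mathrm{br}_i(\pi(y_i))$ for $i\in\mathcal H$. Let $X=\|\mathbf x-\boldsymbol\theta^\star\|_{\mathcal H}$ and $Y=\big(\frac1n\sum_{i\in\mathcal H}\|\lambda(y_i)-\lambda^\star\|^2\big)^{1/2}$. Then*
$$
X^2+\Big(Y-\frac{\alpha\rho\sqrt TB}{2\upsilon}\Big)^2\le\frac{K_\star\alpha^2\rho^2}{4}.\tag{14}
$$

**The filtered primal-dual method.** Suppose an agent's last move was $u$ and its price then changed by $q$. Convexity restricts its next move $u'$. We call the triple $(u,q,u')$ *consistent* if
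$$
\upsilon\|u'\|^2+\big\langle\gamma^{-1}(u'-u)+q,\ u'\big\rangle\le\frac\ell4\|u'-u\|^2.\tag{15}
$$
The coordinator can check (15) in $O(d)$ operations without knowing $U_i$ or $\mathcal C_i$. It stores an accepted report $x_i^{(k)}$ for each link. We write
$$
\mathbf u^{(k)}=\mathbf x^{(k)}-\mathbf x^{(k-1)},\qquad\mathbf q^{(k)}=\mathbf p^{(k)}-\mathbf p^{(k-1)}.
$$

> **Algorithm 1: Filtered primal-dual resource allocation**
>
> Initialize $\boldsymbol\theta^{(0)}=\mathbf x^{(0)}=\mathbf w^{(0)}=\mathbf y^{(0)}=\mathbf 0$ and $p_i^{(0)}=\pi(0)$. For $k=0,1,\dots$:
>
> 1. *(At each agent $i$.)* Receive $p_i^{(k)}$, apply (3), and send $\theta_i^{(k+1)}$.
> 2. *(At the coordinator.)*
>
>    (a) Accept $r_i^{(k+1)}$ if $\|r_i^{(k+1)}\|\le R$ and, when $k\ge1$, the triple $(u_i^{(k)},\,q_i^{(k)},\,r_i^{(k+1)}-x_i^{(k)})$ is consistent.
>
>    (b) Set $x_i^{(k+1)}=r_i^{(k+1)}$ if it is accepted, and $x_i^{(k+1)}=x_i^{(k)}$ otherwise.
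>
>    (c) Find $\mathbf w^{(k+1)}$ and an admissible $\mathbf y^{(k+1)}$ whose prices $p_i^{(k+1)}=\pi(y_i^{(k+1)})$ satisfy (16).

The price update is
$$
\mathbf p^{(k+1)}=\mathbf p^{(k)}+\eta\big(2\mathbf x^{(k+1)}-\mathbf x^{(k)}-\mathbf w^{(k+1)}\big).\tag{16}
$$
It amounts to one convex program at the coordinator. Let $\mathbf v=2\mathbf x^{(k+1)}-\mathbf x^{(k)}+\mathbf p^{(k)}/\eta$.

- Under Rule U, minimize $\Psi(y)+\frac{\eta h}2\|y-\frac1n\sum_jv_j\|^2$ over $y\in\mathbb R^d$. Put $y_i=y$ and $w_i=v_i-\pi(y)/\eta$.
- Under Rule C, minimize $\sum_i\Psi(y_i)+\frac\eta2\|\mathbf y+\mathbf s-\mathbf v\|^2$ over $\mathbf y\in\mathbb R^{Nd}$ and $\mathbf s\in\mathcal S$. Put $\mathbf w=\mathbf y+\mathbf s$.

Minimizers exist because $\Psi\ge0$ and $\mathcal S$ is compact. Their optimality conditions give admissibility and (16).

**Lemma 2.** *Under H2, Algorithm 1 accepts every message on a trustworthy link, so $x_i^{(k)}=\theta_i^{(k)}$ for $i\in\mathcal H$. Moreover, under any attack, $(u_i^{(k)},q_i^{(k)},u_i^{(k+1)})$ is consistent for all $i\in[N]$ and $k\ge1$.*

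### 4.1 Convergence Analysis

The convergence proof uses only (15) and the norm bound, so it covers compromised and trustworthy links alike. Choose
$$
\eta=\upsilon\sqrt K,\qquad\gamma=\frac1{\eta+\ell/2},\qquad\chi:=\sqrt K+\frac{\ell}{4\upsilon},\tag{17}
$$
and let $\mathbf z^{(k)}=(\theta_i^{(k)},\lambda(y_i^{(k)}))_{i\in\mathcal H}$. Under Rule U there is one multiplier vector, as in [1]. Under Rule C each agent has its own copy.

**Theorem 1.** *Assume H1 and H2. Run Algorithm 1 with (17), using either Rule U or, under H3, Rule C. For every $\alpha<1/2$ and every attack, $\mathbf z^{(k)}$ converges to a point $\mathbf z^\infty$, and*
$$
\|\mathbf z^{(k)}-\mathbf z^\infty\|_{\mathcal H}^2\le8(1+\chi)^3R^2\Big(1+\frac1\chi\Big)^{-k},\qquad k\ge1.\tag{18}
$$
*The limit may depend on the attack, but it always satisfies*
$$
\|\boldsymbol\theta^\infty-\boldsymbol\theta^\star\|_{\mathcal H}\le\frac{\alpha\rho}2\sqrt{K_\star},\qquad
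\|\mathbf z^\infty-\mathbf z^\star\|_{\mathcal H}\le\frac{\alpha\rho}2\Big(\frac{\sqrt TB}\upsilon+\sqrt{K_\star}\Big)\le\alpha\rho\sqrt{K_\star}.\tag{19}
$$

We compare this with Fact 1, taking $\Lambda=T\bar\lambda$.

*Radius.* Even as $\gamma\to0$, the worst-case bound from (7) has order
$$
\Big(\frac{T^2B^2}{\upsilon^2}+\frac{L^2\Lambda^2}{\upsilon^2}\Big)\min\{\alpha^2d,\alpha\}R^2,
\qquad\text{whereas (19) gives}\qquad
\Big(\frac{TB^2}{\upsilon^2}+\frac{L\Lambda}{\upsilon}\Big)\alpha^2R^2 .
$$
The dimension disappears simply because the reports are bounded. The smaller prefactor comes from Lemma 1. Rule C replaces $R$ by a multiple of $r_\star$, with no condition on the trajectory and none linking $\alpha$ to $K$.

*Speed.* At its best step size, Fact 1 needs on the order of $L_\Phi^2/\upsilon^2$ rounds to halve the transient term. Over the present class, $L_\Phi$ can be of order $\ell+\sqrt TB+L\Lambda$. Algorithm 1 needs $O\big(1+(\ell+\sqrt TB)/\upsilon+\sqrt{L\Lambda/\upsilon}\big)$ rounds, at most the order of the square root of that worst-case count. The same step sizes give both (18) and (19), so this speed costs no accuracy.

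An estimator that adapts to the data may beat worst-case bounds on particular instances. The improved dependence on $T$, $L$ and $\upsilon$ extends to every such estimator, including the two in [1].

**Proposition 2.** *Assume H1 and H2. Run (3) and (4) with (17), starting from $\boldsymbol\theta^{(0)}=\mathbf 0$, $y^{(0)}=0$ and $p^{(0)}=\pi(0)$. Replace $\bar\theta^{(k)}$ in (4) by any estimate within $\epsilon$ of $\frac1n\sum_{i\in\mathcal H}\theta_i^{(k)}$. Let $\mathbf z^{(k)}=(\theta_i^{(k)},\lambda(y^{(k)}))_{i\in\mathcal H}$ and $J=\lceil2\chi\rceil$. Then, for all $k\ge0$,*
$$
\Big\|\frac1J\sum_{j=k+1}^{k+J}\mathbf z^{(j)}-\mathbf z^\star\Big\|_{\mathcal H}^2\le(1+K)R^2\Big(1+\frac1{2\chi}\Big)^{-k}+18K\epsilon^2 .
$$

### 4.2 Lower Bounds

We now allow any protocol. It may be randomized, use messages of any size, and know the constraints and all parameters. After $k$ rounds it outputs allocations $\boldsymbol\theta^{(k)}$ and a multiplier vector $\lambda^{(k)}$.

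**Theorem 2.** *Fix the parameters of H1 and H2, with $d\ge2$, $0<\alpha<1/2$ and $\Lambda\ge2TB\alpha R/\upsilon$. The following hold for every protocol.*

*(a) For some instance with affine constraints and some attack,*
$$
\limsup_{k\to\infty}\mathbb E\|\lambda^{(k)}-\lambda^\star\|^2\ge\frac{TB^2\alpha^2R^2}{\upsilon^2}.
$$

*(b) Let $0<\varrho\le R$ satisfy $\zeta:=\alpha\varrho L/B\le1$, and put $\widetilde K=(1-\zeta)(1-\frac\zeta2)\frac{TB^2}{\upsilon^2}+\frac{L\Lambda}\upsilon$. Suppose that*
$$
\frac1{h(1-2\alpha)}\le\widetilde K\le\frac{(1-2\alpha)R^2}{h\,\alpha^2\varrho^2}.\tag{20}
$$
*Then, for some instance and some attack,*
$$
\limsup_{k\to\infty}\mathbb E\|\boldsymbol\theta^{(k)}-\boldsymbol\theta^\star\|_{\mathcal H}^2\ge\frac{\widetilde K\alpha^2\varrho^2}4 .
$$
*If also $\alpha\le1/3$ and $\varrho\le R/2$, the instance can be chosen to satisfy H3 with $r_\star=\varrho$.*

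For small $\alpha$, condition (20) says roughly that the condition number exceeds one and that the error is below the trivial order $R^2$. Within the stated ranges, Theorems 1 and 2 have three consequences.

- **Affine constraints.** For $L=0$, the minimax radius is exactly $\alpha R\sqrt TB/\upsilon$ for the primal-dual pair, and exactly half of that for the allocations. Rule U attains both.
- **Nonlinear constraints.** Take $\varrho=R$. Since $\widetilde K\ge(1-\frac32\zeta)K$, the allocation error of Rule U is optimal up to a factor $1+O(\alpha RL/B)$. Its primal-dual radius is optimal up to a factor $\frac32+O(\alpha RL/B)$.
- **Bounded spread.** Take $\varrho=r_\star$. The allocation error of Rule C is optimal under H3 up to a factor that tends to one as $\alpha\to0$.

## 5 Conclusions

For the model of [1], a test on consecutive messages gives accelerated convergence under every attack. The limit attains the minimax allocation error, exactly for affine constraints and to first order in $\alpha$ for nonlinear ones. The method requires the coordinator to solve one convex program per round, which we have assumed is done exactly. We do not prove that the convergence rate is optimal. The exact primal-dual constant for nonlinear constraints, and a version of Rule C that does not need $r_\star$, remain open.

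## Appendix A. Proof of Lemma 1

Each $G_t$ is convex, satisfies $\|\nabla G_t\|\le hB$, and has an $L'$-Lipschitz gradient with $L'=h^2L$. Write $\lambda=\lambda(y)$, $\lambda'=\lambda(y')$, and
$$
m_t=\min\{\lambda_t,\lambda_t'\},\qquad\delta_t=\nabla G_t(y)-\nabla G_t(y'),\qquad\Delta G_t=G_t(y)-G_t(y').
$$
If $L=0$, then $\delta_t=0$, and the terms containing $\delta_t$ are omitted below.

The standard lower bound for smooth convex functions [19, Theorem 2.1.5], applied in both directions, reads
$$
\langle\nabla G_t(y),\Delta y\rangle\ge\Delta G_t+\frac{\|\delta_t\|^2}{2L'},\qquad
-\langle\nabla G_t(y'),\Delta y\rangle\ge-\Delta G_t+\frac{\|\delta_t\|^2}{2L'}.
$$
Multiply these by $\lambda_t$ and $\lambda'_t$ respectively, and sum over $t$. Firm nonexpansiveness of $\mathcal P_{\mathcal D}$ gives $\langle\Delta\lambda,\Delta G\rangle\ge\upsilon\|\Delta\lambda\|^2$. Hence
$$
\langle\Delta\pi,\Delta y\rangle\ge\upsilon\|\Delta\lambda\|^2+\sum_tm_t\frac{\|\delta_t\|^2}{L'}.\tag{21}
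$$
Next, decompose
$$
\Delta\pi=\sum_tm_t\delta_t+\sum_t\big[(\lambda_t-m_t)\nabla G_t(y)-(\lambda'_t-m_t)\nabla G_t(y')\big].
$$
The second sum has norm at most $hB\|\Delta\lambda\|_1\le h\sqrt TB\|\Delta\lambda\|$. Take the inner product with $e$ and subtract (21). Then (10) follows from $m_t\le\lambda_t'$ and
$$
\langle\delta_t,e\rangle-\|\delta_t\|^2/L'\le L'\|e\|^2/4 .
$$

The first inequality in (11) is (10) with $e=0$. Maximizing the right side of (10) over $\|\Delta\lambda\|$ gives $\langle\Delta\pi,e-\Delta y\rangle\le h^2\upsilon K\|e\|^2/4$. The choice $e=2\Delta\pi/(h^2\upsilon K)$ yields the second inequality. ∎

## Appendix B. Proof of Proposition 1

Let $p_i=\pi(y_i)$. We first find a vector $e$ with $h\|e\|\le\alpha\rho$ such that
$$
\sum_{i\in\mathcal H}\langle p_i-p^\star,x_i-\theta_i^\star\rangle\ge\sum_{i\in\mathcal H}\langle p_i-p^\star,y_i-y^\star-e\rangle.\tag{22}
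$$

*Rule U.* Take $e=\frac1n\sum_{j\in\mathcal A}x_j$, so that $h\|e\|\le\alpha R$. All prices are equal and $y_i=\frac1n\sum_{j\in\mathcal H}x_j+e$. Thus (22) holds with equality.

*Rule C.* Let $\mathbf s=\mathbf x-\mathbf y$ and $e=\frac1n\sum_{j\in\mathcal A}s_j$, so that $h\|e\|\le\alpha\rho$. Define
$$
s_j'=s_j\quad(j\in\mathcal A),\qquad s_i'=\theta_i^\star-y^\star-e\quad(i\in\mathcal H).
$$
These vectors sum to zero. By (12), $\|s_i'\|\le r_\star+\alpha\rho/h=\rho$ for $i\in\mathcal H$. So $\mathbf s'\in\mathcal S$, and (13) gives $\sum_{i\in\mathcal H}\langle p_i,s_i-s_i'\rangle\ge0$. Since $\sum_{i\in\mathcal H}(s_i-s_i')=0$, we may replace $p_i$ by $p_i-p^\star$ in this sum. Finally,
$$
s_i-s_i'=(x_i-\theta_i^\star)-(y_i-y^\star-e),\qquad i\in\mathcal H,
$$
which proves (22).

Now apply (2) with (9), then (22), and then (10) with $y'=y^\star$. Using the Cauchy–Schwarz inequality on the middle term of (10), we obtain
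$$
\upsilon X^2\le\frac1n\sum_{i\in\mathcal H}\langle p_i-p^\star,e-(y_i-y^\star)\rangle
\le-\upsilon Y^2+\alpha\rho\sqrt TB\,Y+\frac{L\|\lambda^\star\|_1\alpha^2\rho^2}4 .
$$
Dividing by $\upsilon$ and completing the square in $Y$ gives (14). ∎

## Appendix C. Proof of Lemma 2

Suppose (3) maps $(\theta,p)$ to $\theta^+$. Then
$$
\gamma^{-1}(\theta-\theta^+)-\nabla U_i(\theta)-p-\upsilon\theta^+
$$
lies in the normal cone of $\mathcal C_i$ at $\theta^+$. Suppose also that (3) maps $(\tilde\theta,\tilde p)$ to $\tilde\theta^+$. Put
$$
u=\theta-\tilde\theta,\quad q=p-\tilde p,\quad u'=\theta^+-\tilde\theta^+,\quad\delta=\nabla U_i(\theta)-\nabla U_i(\tilde\theta).
$$
Monotonicity of the normal cone and the cocoercivity bound $\langle\delta,u\rangle\ge\|\delta\|^2/\ell$ give
$$
\upsilon\|u'\|^2+\langle\gamma^{-1}(u'-u)+q,u'\rangle\le-\langle\delta,u'\rangle
\le-\frac{\|\delta\|^2}\ell+\|\delta\|\,\|u'-u\|\le\frac\ell4\|u'-u\|^2 .
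$$
If $\ell=0$, then $\delta=0$ and the same conclusion holds. Thus the difference of any two applications of (3) is consistent.

Apply this to consecutive iterations. Since every point of $\mathcal C_i$ has norm at most $R$, induction on $k$ shows that all trustworthy messages are accepted.

On an arbitrary link, an accepted message gives a consistent triple by construction. A rejected message gives $u_i^{(k+1)}=0$. The left side of (15) is then zero and the right side is nonnegative. ∎

## Appendix D. Proof of Theorem 1

**Step 1: a dissipation inequality.** Since $\gamma^{-1}=\eta+\ell/2$, the quadratic form
$$
Q(\mathbf u,\mathbf q):=\frac{\|\mathbf u\|^2}\gamma-2\langle\mathbf u,\mathbf q\rangle+\frac{\|\mathbf q\|^2}\eta
=\frac\ell2\|\mathbf u\|^2+\frac{\|\mathbf q-\eta\mathbf u\|^2}\eta
$$
is nonnegative. For any $\mathbf u,\mathbf q,\mathbf u',\mathbf q'$, define
$$
\widehat S=\big\langle\mathbf q',\,2\mathbf u'-\mathbf u-(\mathbf q'-\mathbf q)/\eta\big\rangle .
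$$
Expanding the squares gives the identity
$$
\tfrac12\big[Q(\mathbf u',\mathbf q')-Q(\mathbf u,\mathbf q)+Q(\mathbf u'-\mathbf u,\mathbf q'-\mathbf q)\big]
=\langle\gamma^{-1}(\mathbf u'-\mathbf u)+\mathbf q,\mathbf u'\rangle-\widehat S.
$$
Suppose every triple $(u_i,q_i,u_i')$ is consistent. Summing (15) over $i$ and using $Q(\mathbf u'-\mathbf u,\mathbf q'-\mathbf q)\ge\frac\ell2\|\mathbf u'-\mathbf u\|^2$, we get
$$
Q(\mathbf u',\mathbf q')+2\big(\upsilon\|\mathbf u'\|^2+\widehat S\big)\le Q(\mathbf u,\mathbf q).\tag{23}
$$
Also, whenever a number $S$ satisfies $\|\mathbf q\|^2\le\upsilon KS$, the choice $\eta=\upsilon\sqrt K$ gives
$$
Q(\mathbf u,\mathbf q)\le\Big(\frac\ell2+2\eta\Big)\|\mathbf u\|^2+\frac{2\|\mathbf q\|^2}\eta\le2\chi\big(\upsilon\|\mathbf u\|^2+S\big).\tag{24}
$$

**Step 2: the pricing rules.** Under either rule, $\mathbf y^{(0)}=\mathbf 0$ is admissible for $\mathbf w^{(0)}=\mathbf 0$. For $k\ge1$, let
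$$
S_k=\langle\mathbf q^{(k)},\mathbf w^{(k)}-\mathbf w^{(k-1)}\rangle,\qquad\mu_i=\langle q_i^{(k)},y_i^{(k)}-y_i^{(k-1)}\rangle .
$$
Each $\mu_i$ is nonnegative by (11). Under Rule U, all $\mu_i$ are equal and $S_k=n\mu_1$. Under Rule C, adding (13) at iterations $k$ and $k-1$ gives $\langle\mathbf q^{(k)},\mathbf s^{(k)}-\mathbf s^{(k-1)}\rangle\ge0$, so $S_k\ge\sum_{i=1}^N\mu_i$.

In both cases $S_k\ge h\sum_{i=1}^N\mu_i$ and $S_k\ge\sum_{i\in\mathcal H}\mu_i$. By (11),
$$
\|\mathbf q^{(k)}\|^2\le\upsilon KS_k,\qquad\upsilon\sum_{i\in\mathcal H}\|\lambda(y_i^{(k)})-\lambda(y_i^{(k-1)})\|^2\le S_k.\tag{25}
$$

**Step 3: geometric decay.** Put $Q_k=Q(\mathbf u^{(k)},\mathbf q^{(k)})$ and $D_k=\upsilon\|\mathbf u^{(k)}\|^2+S_k$. By (16),
$$
\mathbf w^{(k)}=\mathbf x^{(k)}+\mathbf u^{(k)}-\mathbf q^{(k)}/\eta,\qquad k\ge1.\tag{26}
$$
For $k\ge1$, take $(\mathbf u,\mathbf q,\mathbf u',\mathbf q')=(\mathbf u^{(k)},\mathbf q^{(k)},\mathbf u^{(k+1)},\mathbf q^{(k+1)})$ in Step 1. Then (26) shows that $\widehat S=S_{k+1}$. Lemma 2 and (23) give
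$$
Q_{k+1}+2D_{k+1}\le Q_k .
$$
By (24) and (25), $Q_{k+1}\le2\chi D_{k+1}$. Hence $Q_{k+1}\le\omega Q_k$ with $\omega=\chi/(1+\chi)$.

At the first iteration, $\mathbf w^{(1)}-\mathbf w^{(0)}=2\mathbf u^{(1)}-\mathbf q^{(1)}/\eta$. Therefore $\|\mathbf q^{(1)}-\eta\mathbf u^{(1)}\|^2=\eta^2\|\mathbf u^{(1)}\|^2-\eta S_1$. Since $S_1\ge0$ and $\|\mathbf u^{(1)}\|^2\le NR^2$,
$$
Q_1\le(\ell/2+\eta)NR^2\le2\upsilon\chi NR^2 .
$$
Using Lemma 2, (25) and $N\le2n$, we obtain for $k\ge1$
$$
\|\mathbf z^{(k+1)}-\mathbf z^{(k)}\|_{\mathcal H}^2\le\frac{D_{k+1}}{n\upsilon}\le\frac{Q_k}{2n\upsilon}\le2(1+\chi)R^2\omega^k .
$$
So $\mathbf z^{(k)}$ is a Cauchy sequence. Summing the square roots and using $(1-\sqrt\omega)^{-1}\le2(1+\chi)$ proves (18).

**Step 4: the limit.** By (25), $D_k\ge\upsilon\|\mathbf u^{(k)}\|^2+\|\mathbf q^{(k)}\|^2/(\upsilon K)$, and $D_k$ decays geometrically. Hence the full vectors $\mathbf x^{(k)}$ and $\mathbf p^{(k)}$ converge, including their compromised blocks. By (26), $\mathbf w^{(k)}\to\mathbf x^\infty$.

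Under either rule, $\mathbf y^{(k)}$ is then bounded. Let $\mathbf y^\infty$ be a cluster point. By continuity, it is admissible for $\mathbf x^\infty$, we have $p_i^\infty=\pi(y_i^\infty)$, and the dual blocks of $\mathbf z^\infty$ are $\lambda(y_i^\infty)$. Passing to the limit in (3) gives $x_i^\infty=\theta_i^\infty=\mathrm{br}_i(p_i^\infty)$ for $i\in\mathcal H$. Also $\|x_j^\infty\|\le R$ for all $j$.

Proposition 1 now places $(X,Y)$ in a disc of radius $\alpha\rho\sqrt{K_\star}/2$ centered at $\big(0,\alpha\rho\sqrt TB/(2\upsilon)\big)$. Bounding $X$ and $\sqrt{X^2+Y^2}$ on this disc gives (19). ∎

## Appendix E. Proof of Proposition 2

We reuse Step 1 of Appendix D, with blocks indexed by $\mathcal H$ and differences taken from the saddle point. In this appendix, let
$$
u_i^{(k)}=\theta_i^{(k)}-\theta_i^\star,\qquad q_i^{(k)}=p^{(k)}-p^\star,\qquad S_k=n\langle p^{(k)}-p^\star,y^{(k)}-y^\star\rangle,
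$$
and define $Q_k$ and $D_k$ from these as before. By (11) and (24),
$$
\|\mathbf q^{(k)}\|^2\le\upsilon KS_k,\qquad Q_k\le2\chi D_k,\qquad n\upsilon\|\mathbf z^{(k)}-\mathbf z^\star\|_{\mathcal H}^2\le D_k .
$$
Since (3) maps $(\theta_i^\star,p^\star)$ to $\theta_i^\star$, Appendix C shows that $(u_i^{(k)},q_i^{(k)},u_i^{(k+1)})$ is consistent. Thus (23) applies.

By (4), $\widehat S=S_{k+1}-n\langle p^{(k+1)}-p^\star,e\rangle$, where $e$ is twice the estimation error at iteration $k+1$ minus the error at iteration $k$. In particular, $\|e\|\le3\epsilon$. Young's inequality gives $2\widehat S\ge S_{k+1}-c$ with $c=9n\upsilon K\epsilon^2$. Hence
$$
Q_{k+1}+D_{k+1}\le Q_k+c .\tag{27}
$$
Together with $Q_{k+1}\le2\chi D_{k+1}$, this yields $Q_k\le(1+\frac1{2\chi})^{-k}Q_0+2\chi c$. Summing (27) over $J\ge2\chi$ iterations gives
$$
\frac1J\sum_{j=k+1}^{k+J}D_j\le\frac{Q_k}J+c\le\Big(1+\frac1{2\chi}\Big)^{-k}D_0+2c .
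$$
By (11), $\pi$ is $\upsilon K$-Lipschitz, so $D_0\le n\upsilon(1+K)R^2$. Divide by $n\upsilon$ and use the convexity of the squared norm. ∎

## Appendix F. Proof of Theorem 2

**Two indistinguishable cases.** Divide the agents into groups $I_+$ and $I_-$ of size $\alpha N$, and a group $I_0$ of size $\nu N$, where $\nu=1-2\alpha$. In case $+$, the compromised set is $I_-$. In case $-$, it is $I_+$. The costs, sets and constraints are the same in both cases, and the adversary forwards every message unchanged. The outputs therefore have the same distribution, although the saddle points differ.

For any random vector $Z$ and points $a^+,a^-$,
$$
\tfrac12\big(\mathbb E\|Z-a^+\|^2+\mathbb E\|Z-a^-\|^2\big)\ge\tfrac14\|a^+-a^-\|^2.\tag{28}
$$
If the error averaged over the two cases is bounded below at every $k$, the same bound holds for the limit superior in one of the cases.

Let $x=\frac1N\sum_{i\in\mathcal H}\theta_i$. A pair $(\boldsymbol\theta,\lambda)$ is the saddle point of (P') exactly when $\lambda_t=[\bar g_t(x)]_+/\upsilon$ for all $t$ and each $\theta_i$ is the best response to $p=h\sum_t\lambda_t\nabla\bar g_t(x)$.

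Let $\mathsf e_1,\mathsf e_2$ be the first two unit vectors. For a nonzero vector $b$ with $\|b\|\le R$, chosen below, give the agents in $I_\pm$ the segment from $0$ to $\pm b$ as their set and $\mp A\langle b,\theta\rangle$ as their cost. For large $A$, their best response to every price of norm at most $B\Lambda$ is $\pm b$. All costs in this proof are linear, so they satisfy H2 for every $\ell\ge0$. We specify $\bar g_t$, which determines $g_t$.

**Part (a).** Take $b=R\mathsf e_1$ and $\bar g_t(x)=B([x]_1+\alpha R)$ for all $t$. Give the agents in $I_0$ the segment from $-R\mathsf e_1$ to $0$ and the cost $-A[\theta]_1$. For large $A$, their best response to the same prices is $0$.

In case $\pm$ we have $[x]_1=\pm\alpha R$. So $\lambda_t^\star=2B\alpha R/\upsilon$ for all $t$ in case $+$, and $\lambda^\star=0$ in case $-$. Both satisfy $\|\lambda^\star\|_1\le\Lambda$. Their distance is $2\sqrt TB\alpha R/\upsilon$, and (28) proves the claim.

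**Part (b).** Put $a=\alpha\varrho$. Let $\bar g_t(x)=\phi([x]_1)$ for all $t$, where
$$
\phi(a/2)=\upsilon\Lambda/T,\qquad\phi'(s)=B-L\min\{a,[a/2-s]_+\}.
$$
The derivative is nondecreasing and $L$-Lipschitz, with values in $[(1-\zeta)B,B]$. Thus $\phi$ is convex and H1 holds. Moreover,
$$
\phi(-a/2)=\upsilon\Lambda/T-aB(1-\zeta/2)\ge0 .
$$
At $[x]_1=\pm a/2$, the multipliers $\lambda_t=\phi(\pm a/2)/\upsilon$ therefore satisfy $\|\lambda\|_1\le\Lambda$. The corresponding prices are $P_\pm\mathsf e_1$, where $P_\pm=hT\phi(\pm a/2)\phi'(\pm a/2)/\upsilon$. Their difference is
$$
P_+-P_-=h\Big[\Lambda B-\Big(\Lambda-\frac{TaB(1-\zeta/2)}\upsilon\Big)(1-\zeta)B\Big]=h\,a\,\upsilon\widetilde K.\tag{29}
$$

Set $c=(\nu h\widetilde K)^{-1/2}$ and $s_0=ha\widetilde Kc/2$. Then
$$
\nu cs_0=\frac a2,\qquad s_0^2=\frac{h\widetilde Ka^2}{4\nu}.
$$
Condition (20) says exactly that $c\le1$ and $s_0\le R/2$. Define the orthonormal vectors
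$$
\xi=c\,\mathsf e_1+\sqrt{1-c^2}\,\mathsf e_2,\qquad\xi^\perp=\sqrt{1-c^2}\,\mathsf e_1-c\,\mathsf e_2 .
$$
Give each agent in $I_0$ the half-disc and the cost
$$
\mathcal C_i=\{\theta\in\operatorname{span}(\mathsf e_1,\mathsf e_2):\|\theta\|\le R/2,\ \langle\xi^\perp,\theta\rangle\le0\},\qquad
U_i(\theta)=-\frac{P_++P_-}2[\theta]_1-A\langle\xi^\perp,\theta\rangle .
$$
By (29), its best response to $P_\pm\mathsf e_1$ is the projection onto $\mathcal C_i$ of
$$
\mp\tfrac12ha\widetilde K\,\mathsf e_1+(A/\upsilon)\,\xi^\perp .
$$
This vector has $\xi$-component $\mp s_0$ and, for large $A$, a positive $\xi^\perp$-component. Its projection onto the half-plane is $\mp s_0\xi$, which lies in $\mathcal C_i$. The best response is therefore $\mp s_0\xi$.

Choose any $b$ with $[b]_1=\varrho$ and $\|b\|\le R$. In case $\pm$, the best responses to $P_\pm\mathsf e_1$ give
$$
[x]_1=\pm a\mp\nu cs_0=\pm a/2 .
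$$
They therefore form the saddle point. The agents in $I_0$ are trustworthy in both cases and make up a fraction $\nu/h$ of $\mathcal H$. Applying (28) to each of them bounds the averaged error below by
$$
\frac\nu h\,s_0^2=\frac{\widetilde K\alpha^2\varrho^2}4 .
$$

For the last claim, take $b=\varrho\,\mathsf e_1-s_0\sqrt{1-c^2}\,\mathsf e_2$. Its norm is at most $R$ when $\varrho\le R/2$. In each case, the optimal allocations in $\mathcal H$ now differ only in the first coordinate. In case $+$, this coordinate is $\varrho$ on $I_+$ and $-a/(2\nu)$ on $I_0$, with mean $a/(2h)$. For $\alpha\le1/3$, the deviations from the mean satisfy
$$
0\le\varrho-\frac a{2h}\le\varrho,\qquad\frac a{2\nu}+\frac a{2h}\le\frac{\alpha\varrho}{1-2\alpha}\le\varrho .
$$
Case $-$ is symmetric, so H3 holds with $r_\star=\varrho$. ∎

## References

[1] C. A. Uribe, H.-T. Wai, and M. Alizadeh, "Resilient distributed optimization algorithms for resource allocation," arXiv:1904.02638, 2019.

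[2] B. Turan, C. A. Uribe, H.-T. Wai, and M. Alizadeh, "Resilient primal-dual optimization algorithms for distributed resource allocation," *IEEE Trans. Control Netw. Syst.*, vol. 8, no. 1, 2021.

[3] J. Koshal, A. Nedić, and U. V. Shanbhag, "Multiuser optimization: Distributed algorithms and error analysis," *SIAM J. Optim.*, vol. 21, 2011.

[4] R. Wang, Q. Ling, and Z. Tian, "Dual-domain defenses for Byzantine-resilient decentralized resource allocation," arXiv:2310.05698, 2023.

[5] R. Wang, Q. Ling, H.-T. Wai, and Z. Tian, "Byzantine-resilient decentralized online resource allocation," arXiv:2508.08658, 2025.

[6] Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, and G. Rizk, "Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity," arXiv:2309.13591, 2023.

[7] Q. Shi, J. Peng, K. Yuan, X. Wang, and Q. Ling, "Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity," arXiv:2503.16337, 2025.

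[8] R. Gaucher, A. Dieuleveut, and H. Hendrikx, "From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity," arXiv:2602.03329, 2026.

[9] A. Chambolle and T. Pock, "A first-order primal-dual algorithm for convex problems with applications to imaging," *J. Math. Imaging Vis.*, vol. 40, 2011.

[10] L. Condat, "A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms," *J. Optim. Theory Appl.*, vol. 158, 2013.

[11] B. C. Vũ, "A splitting algorithm for dual monotone inclusions involving cocoercive operators," *Adv. Comput. Math.*, vol. 38, 2013.

[12] B. He and X. Yuan, "Convergence analysis of primal-dual algorithms for a saddle-point problem: From contraction perspective," *SIAM J. Imaging Sci.*, vol. 5, 2012.

[13] E. Munsing and S. Moura, "Cybersecurity in distributed and fully-decentralized optimization: Distortions, noise injection, and ADMM," arXiv:1805.11194, 2018.

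[14] M. Alkhraijah et al., "On the detection of shared data manipulation in distributed optimization," arXiv:2310.13252, 2023.

[15] G. Damaskinos, E. M. El Mhamdi, R. Guerraoui, R. Patra, and M. Taziki, "Asynchronous Byzantine machine learning (the case of SGD)," in *Proc. ICML*, 2018.

[16] B. Hannaford and J.-H. Ryu, "Time-domain passivity control of haptic interfaces," *IEEE Trans. Robot. Autom.*, vol. 18, 2002.

[17] L. Li, W. Xu, T. Chen, G. B. Giannakis, and Q. Ling, "RSA: Byzantine-robust stochastic aggregation methods for distributed learning from heterogeneous datasets," in *Proc. AAAI*, 2019.

[18] Y. Nesterov, "Smooth minimization of non-smooth functions," *Math. Program.*, vol. 103, 2005.

[19] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
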